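# Exact conditions for posterior propriety in spatial generalized linear mixed models with light-tailed likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider spatial generalized linear mixed models with a flat prior on the regression parameter and a light-tailed likelihood, such as the Poisson-log normal, binomial logit and probit models. The integrated likelihood is determined up to constant factors, uniformly over all covariance matrices of the random effects. This gives a necessary and sufficient condition for posterior propriety under any prior on the covariance. For isotropic correlation functions that remain valid in one extra dimension, the condition has a closed form. It involves finite differences of the correlation function and integers that record how polynomials separate the data. The bounds are uniform in the variance, the range, the nugget and the correlation function itself, and they also decide which posterior moments of the regression parameter exist. The closed form covers the power exponential, Matérn and Cauchy families, and the spherical model in the plane.

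*Keywords:* flat limit; generalized linear mixed model; geostatistics; improper prior; integrated likelihood; Poisson-log normal model; polyhedral cone; posterior propriety.

## 1 Introduction

In a spatial generalized linear mixed model (GLMM), counts or binary responses are driven by a regression term and an unobserved Gaussian field (Diggle *et al.*, 1998). A flat prior on the regression parameter is convenient, but the posterior may then be improper.

Christensen *et al.* (2000, Proposition 1) gave sufficient conditions for propriety in the Poisson-log normal model. They observed that their condition on the range parameter is hard to check when the range is unbounded. They also left open whether their condition on small variances is needed, and their result excludes binary data.

The present paper replaces these sufficient conditions by exact ones, for likelihoods satisfying the light-tail condition (C1) below. There are four contributions.

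(I) For an arbitrary covariance matrix, singular or not, the integrated likelihood is bounded above and below by constant multiples of one algebraic function. This decides propriety for any covariance model and any prior on its parameters.

(II) For isotropic correlation functions on $\mathbb R^q$ that are also valid on $\mathbb R^{q+1}$, the integrated likelihood has the order of an explicit product. No smoothness or asymptotic expansion is assumed, and the constants do not depend on the correlation function. The smoothness may therefore be unknown. A related formula allows one range per coordinate.

(III) In the isotropic setting of (II) we determine which posterior moments of the regression parameter are finite.

(IV) We settle the three questions above, and show that moving a single zero count can turn an improper posterior into a proper one.

Section 2 describes the model, reviews earlier work and states the general criterion. Section 3 gives the closed forms, Section 4 treats examples, and Section 5 discusses limitations. Proofs are collected in the Appendix.

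## 2 Flat priors in spatial generalized linear mixed models

Sections 2.1 and 2.2 give the assumptions and the background. The general criterion is in Section 2.3.

### 2.1 Setup

Observations $y_1,\dots,y_n$ are made at distinct sites $x_1,\dots,x_n\in\mathbb R^q$. The random effects $S=(S_1,\dots,S_n)$ are Gaussian with mean zero and positive semi-definite covariance matrix $\Sigma$. The $n\times p$ design matrix $D$ has rows $d_i^{\mathrm T}$ and column space $\mathcal D$; the case $p=0$ is allowed.

Given $S$ and $\beta$, the observations are independent, and $y_i$ has likelihood $h_i(S_i+d_i^{\mathrm T}\beta)$. Known offsets are absorbed in the measurable functions $h_i\ge0$. We assume throughout:

**(C1)** For each $i$ there is a set $K_i$, equal to $\{0\}$, $]-\infty,0]$ or $[0,\infty[$, such that
$$\inf_{\operatorname{dist}(\eta,K_i)\le1}h_i(\eta)>0,\qquad \sup_\eta\,(1+\operatorname{dist}(\eta,K_i))^M h_i(\eta)<\infty\quad\text{for all }M>0 .$$

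The usual models satisfy (C1):

- For Poisson data with log link, $K_i=\{0\}$ if $y_i>0$, and $K_i=\,]-\infty,0]$ if $y_i=0$.
- For binomial data with logit, probit or complementary log-log link, $K_i=\,]-\infty,0]$ if all trials fail, $K_i=[0,\infty[$ if all succeed, and $K_i=\{0\}$ otherwise.
- For positive exponential data with log link, $K_i=\{0\}$.

Number the sites so that $K_i=\{0\}$ exactly for $i\le m$. Thus $m$ is the number of positive counts in the Poisson model, and $m=0$ for binary data. Put $K=K_1\times\dots\times K_n$, a polyhedral cone of dimension $n-m$. We shall need the condition

**(C2)** $D\beta\in K$ only for $\beta=0$.

This is the familiar requirement that the covariates do not separate the data (Albert and Anderson, 1984; Chen and Shao, 2001). It implies that $D$ has rank $p$.

The prior is Lebesgue measure for $\beta$ times a non-zero sigma-finite measure $\pi$ for a parameter $\theta$, where $\Sigma=\Sigma(\theta)$ is measurable. The integrated likelihood is
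$$L(\Sigma)=\int_{\mathbb R^p}\mathrm E\prod_{i=1}^n h_i(S_i+d_i^{\mathrm T}\beta)\,d\beta ,$$
and the posterior is proper if and only if $\int L(\Sigma(\theta))\,\pi(d\theta)<\infty$.

We write $F\lesssim G$ if $F\le CG$ for a constant $C$, and $F\asymp G$ if also $G\lesssim F$. For matrices the inequalities refer to quadratic forms. The constants may depend on the $h_i$, on $D$ and on the sites. Unless otherwise stated, **they do not depend on the covariance**. The determinant is denoted by $|\cdot|$, and an empty determinant equals 1.

### 2.2 Earlier work

Christensen *et al.* (2000) take $\Sigma=\sigma^2\kappa(\alpha)$ with independent prior densities $\pi_a$ for the range $\alpha$ and $\pi_c$ for $\sigma$. Let $D_+$ and $\kappa_+$ be the submatrices belonging to the positive counts. They prove propriety when $D_+$ has rank $p$, $\kappa_+(\alpha)$ is invertible on the support of $\pi_a$, and
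$$\int\big(|D_+^{\mathrm T}\kappa_+^{-1}(\alpha)D_+|\,|\kappa_+(\alpha)|\big)^{-1/2}\pi_a(\alpha)\,d\alpha<\infty,\qquad \int\sigma^{p-m}\pi_c(\sigma)\,d\sigma<\infty. \tag{1}$$
The zero counts play no part in these conditions. They also explain why $\pi_a$ must in general be proper. See also Christensen and Waagepetersen (2002).

Propriety in other GLMMs is studied by Natarajan and McCulloch (1995), Natarajan and Kass (2000), Sun *et al.* (2001), Chen *et al.* (2002), Michalak and Morris (2016) and Rao and Roy (2023). The use of polyhedral cones goes back to this literature. Rao and Roy, for example, treat independent variance components and give (C2), together with a condition amounting to finite $p$th prior moments of the standard deviations, as sufficient for Poisson and binomial data. As far as we know, none of these papers determines the order of $L$ jointly in the variance and the range.

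For Gaussian observations, Berger *et al.* (2001) and Muré (2021) study the integrated likelihood as $\alpha\to\infty$. They use its closed form and expansions of particular correlation families. In numerical analysis the regime $\alpha\to\infty$ is called the flat limit. Schaback (2005), Wathen and Zhu (2015) and Barthelmé and Usevich (2021) show that, for a fixed kernel with a suitable expansion, the eigenvalues of $\kappa(\alpha)$ then fall into groups indexed by polynomial degree. We take the polynomial grading from their work. Lemma 4 below is a non-asymptotic version of it, which holds uniformly over the kernel.

### 2.3 A criterion for arbitrary covariance matrices

Let the columns of $U$ be an orthonormal basis of $\mathcal D^\perp$. Let $B$ be the $n\times(n-m)$ matrix of signed unit vectors for which $K=\{Bz:z\ge0\}$. Put
$$\Omega=U^{\mathrm T}(I+\Sigma)U,\qquad Q=B^{\mathrm T}U\Omega^{-1}U^{\mathrm T}B .$$

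**Theorem 1.** *Assume (C1). If (C2) fails, then $L(\Sigma)=\infty$ for every $\Sigma$. If (C2) holds, the equations $z_i(Qz)_i=1$, $i=1,\dots,n-m$, have a unique positive solution $z^*$. With $Z=\operatorname{diag}(z^*)$,*
$$L(\Sigma)\asymp|\Omega|^{-1/2}\,|Q+Z^{-2}|^{-1/2} \tag{2}$$
*uniformly over all positive semi-definite $\Sigma$. Hence the posterior is proper if and only if (C2) holds and the right side of (2) is $\pi$-integrable.*

The first factor in (2) resembles the determinant in (1), with $I+\Sigma$ in place of $\Sigma$. The second factor carries the information in the zero counts. The vector $z^*$ minimizes the convex function $z^{\mathrm T}Qz/2-\sum\log z_i$. It is the diagonal scaling of Marshall and Olkin (1968), and we use it as Sonnevend (1986) uses the analytic centre of a polytope.

## 3 Closed forms for stationary fields

Section 3.1 contains the main result. Section 3.2 specializes it to independent priors, and Section 3.3 extends it to several range parameters.

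### 3.1 Isotropic correlation functions

Let $\mathcal R$ be the class of functions
$$\rho=(1-\tau)\rho_0+\tau\mathbf 1_{\{0\}},\qquad 0\le\tau\le1,$$
where $\rho_0$ is a continuous isotropic correlation function valid on $\mathbb R^{q+1}$. The term with $\tau$ is a nugget. For planar data, $\mathcal R$ contains every continuous isotropic model that is valid in three dimensions. Take
$$\Sigma_{ij}=\sigma^2\rho(\|x_i-x_j\|/\alpha),\qquad\sigma,\alpha>0,\quad\rho\in\mathcal R. \tag{3}$$

The correlation function enters the result only through
$$\Delta_k(\alpha)=\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\rho(|j|/\alpha),\qquad k\ge0 .$$
Here $\sigma^2\Delta_k$ is the variance of a $k$th order difference of the field with unit spacing. For instance, $\Delta_0=1$, $\Delta_1=2-2\rho(1/\alpha)$ and $\Delta_2=6-8\rho(1/\alpha)+2\rho(2/\alpha)$.

The data enter through a list of integers. For a subspace $V\subseteq\mathbb R^n$ define
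$$e(V)=\dim V-\dim\operatorname{span}(K\cap V).$$
Equivalently, $e(V)$ is the dimension of the restriction of $V$ to those sites at which all elements of $K\cap V$ vanish. It can therefore be found by linear programming.

Let $\mathcal P_k\subseteq\mathbb R^n$ consist of the polynomials of degree at most $k$, evaluated at the sites, and let $\mathcal P_{-1}=\{0\}$. Put
$$e_k=e(\mathcal D+\mathcal P_k).$$
Under (C2) we have $e_{-1}=p$. Since $\mathcal P_{n-1}=\mathbb R^n$, we have $e_{n-1}=m$. The sequence need not be monotone.

**Theorem 2.** *Assume (C1), (C2) and (3).*

1. *Uniformly in $\sigma>0$, $\alpha>0$ and $\rho\in\mathcal R$,*
$$L(\Sigma)\asymp\prod_{k=0}^{n-1}\big(1+\sigma^2\Delta_k(\alpha)\big)^{(e_{k-1}-e_k)/2}. \tag{4}$$
*Hence a prior on $(\sigma,\alpha,\rho)$, proper or not, gives a proper posterior if and only if it integrates this product.*

2. *Fix $r>0$ and a non-zero $c\in\mathbb R^p$. Let $k(c)$ be the least $k\ge0$ for which some $\beta$ satisfies $c^{\mathrm T}\beta\ne0$ and $D\beta\in K+\mathcal P_k$. With constants that also depend on $c$ and $r$,*
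$$\mathrm E\big(|c^{\mathrm T}\beta|^r\mid y,\sigma,\alpha,\rho\big)\asymp\big(1+\sigma^2\Delta_{k(c)}(\alpha)\big)^{r/2}. \tag{5}$$
*Hence, for a proper posterior, $\mathrm E(|c^{\mathrm T}\beta|^r\mid y)$ is finite if and only if the prior integrates the product of the right sides of (4) and (5).*

### 3.2 Independent priors for variance and range

In this section $\rho\in\mathcal R$ is fixed and not identically 1, and $\pi=\pi_a\otimes\pi_c$. Constants may depend on $\rho$ and on the priors. Write $\bar\alpha=\max(1,\alpha)$.

**Corollary 1.** *Assume (C1) and (3). Propriety requires (C2) and*
$$\pi_a(]0,\infty[)<\infty,\qquad\int(1+\sigma)^{p-m}\pi_c(d\sigma)<\infty .$$
*These conditions are also sufficient if $\pi_a$ has bounded support, or if $e_k\ge m$ for all $k\ge0$. The latter always holds for binary data.*

In particular, when $m>p$, the integrability of $\sigma^{p-m}\pi_c$ near zero required in (1) is not necessary. This answers the question in remark (II) of the Appendix of Christensen *et al.* (2000). For binary data, excluded in their remark (I), the posterior is proper exactly when (C2) holds, both priors are proper, and $\sigma$ has a finite $p$th prior moment.

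In the remaining cases the tail of $\pi_a$ can matter. Most standard families satisfy
$$\Delta_k(\alpha)\asymp\bar\alpha^{-2\min(k,\nu)},\qquad 0\le k\le n-1, \tag{6}$$
for some $\nu\in\,]0,\infty]$; see Section 4.1. For $b\in\mathbb R$ define the piecewise linear function
$$\psi(s)=bs-\sum_{k=0}^{n-1}(e_k-e_{k-1})\big(s-\min(k,\nu)\big)_+,\qquad s\ge0 .$$
If $b<m-p$, then $\psi$ has a maximum $\lambda$. Put $\iota=1$ if the maximum is attained on an interval of positive length, and $\iota=0$ otherwise.

**Corollary 2.** *Assume (C1), (3) and (6). Let $\pi_c$ be finite on $]0,1]$ and have a density $\asymp\sigma^{b-1}$ on $]1,\infty[$. The posterior is proper if and only if (C2) holds, $b<m-p$, and*
$$\int\bar\alpha^{\lambda}(1+\log\bar\alpha)^{\iota}\,\pi_a(d\alpha)<\infty .$$

### 3.3 One range per coordinate

Let $N_l$ be the number of distinct values of the $l$th coordinate among the sites, and let $\Gamma=\prod_{l=1}^q\{0,\dots,N_l-1\}$. For $\gamma\in\Gamma$ let $v_\gamma=(x_1^\gamma,\dots,x_n^\gamma)^{\mathrm T}$ be the monomial with exponent $\gamma$, evaluated at the sites.

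For a stationary field $S(\cdot)$ put
$$\Lambda_\gamma=\operatorname{Var}\big(\nabla_1^{\gamma_1}\cdots\nabla_q^{\gamma_q}S(0)\big),$$
where $\nabla_l$ is the unit forward difference in coordinate $l$.

**Theorem 3.** *Assume (C1) and (C2). Let the covariance function be a finite sum of functions of the form $x\mapsto\sigma^2\rho(\|(x^{(1)}/\alpha_1,\dots,x^{(q)}/\alpha_q)\|)$ with $\rho\in\mathcal R$. Each term may have its own parameters. Put*
$$V(t)=\mathcal D+\operatorname{span}\{v_\gamma:\gamma\in\Gamma,\ 1+\Lambda_\gamma>t^2\}.$$
*Then, uniformly over all such covariance functions,*
$$L(\Sigma)\asymp\exp\Big(-\int_1^\infty\big(e(V(t))-p\big)\frac{dt}{t}\Big).$$

## 4 Examples

Section 4.1 lists the orders of $\Delta_k$ for standard models. Sections 4.2 and 4.3 concern the two correlation models used by Christensen *et al.* (2000). Section 4.4 shows the effect of zero counts.

### 4.1 Standard correlation functions

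The following orders are verified in the Appendix. The constants may depend on the fixed shape parameter.

| Correlation function | Order of $\Delta_k$ |
|---|---|
| $\exp(-u^\delta)$, $0<\delta<2$ | (6) with $\nu=\delta/2$ |
| $\exp(-u^2)$, or $(1+u^2)^{-a}$ with $a>0$ | (6) with $\nu=\infty$ |
| Spherical, $q\le2$ | (6) with $\nu=1/2$ |
| Matérn with non-integer smoothness $\nu$ | (6) |
| Matérn with integer smoothness $\nu$ | (6), with an extra factor $1+\log\bar\alpha$ when $k=\nu$ |

### 4.2 Exponential correlation

Consider the Poisson-log normal model with $\rho(u)=\exp(-u)$ and an intercept, and assume (C2). Then $e_0=p$, and (4) becomes
$$L(\Sigma)\asymp(1+\sigma^2/\bar\alpha)^{(p-m)/2}.$$
For their weed counts, Christensen *et al.* (2000) take $\pi_c(\sigma)\propto\sigma^{-1}\exp(-\eta/\sigma)$ with $\eta>0$, so that $b=0$. By Corollary 2, the posterior is proper if and only if
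$$m>p\quad\text{and}\quad\int(1+\log\bar\alpha)\,\pi_a(d\alpha)<\infty .$$

For comparison, suppose $D_+$ has rank $p$, and let $U_+$ be defined from $D_+$ as $U$ is from $D$. Then
$$|D_+^{\mathrm T}\kappa_+^{-1}D_+|\,|\kappa_+|=|D_+^{\mathrm T}D_+|\,|U_+^{\mathrm T}\kappa_+U_+|.$$
By (14) below, applied to the first $m$ sites, this has order $\bar\alpha^{p-m}$. Condition (1) therefore asks for a prior moment of $\alpha$ of order $(m-p)/2$, whereas a logarithmic moment is the exact requirement.

For the intercept we have $k(c)=0$. Corollary 2 with $b=r$ shows that its $r$th absolute posterior moment is finite if and only if $r<m-p$ and $\int\bar\alpha^{r/2}\pi_a(d\alpha)<\infty$.

### 4.3 Unknown exponent

Diggle *et al.* (1998) use $\rho(u)=\exp(-u^\delta)$ with a prior on $\delta$. We show in the Appendix that, for each $k\ge1$,
$$\Delta_k(\alpha)\asymp\bar\alpha^{-k\delta}+(2-\delta)\bar\alpha^{-\delta},\qquad\text{uniformly in }\alpha>0,\ 0<\delta\le2. \tag{7}$$
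Inserting (7) in (4) gives an elementary necessary and sufficient condition for any joint prior on $(\sigma,\alpha,\delta)$. The condition remains valid through the transition from rough to analytic fields at $\delta=2$.

### 4.4 Moving one zero count

Take the Poisson-log normal model in the plane, with an intercept only and $\rho(u)=\exp(-u^2)$. Use a flat prior on $\sigma^2$, so that $b=2$. Suppose there are positive counts at four sites on the first axis, and zero counts at two further sites.

If $V$ contains a vector that vanishes at the positive counts and is negative at both zeros, then $e(V)$ is the dimension of the restriction of $V$ to the positive counts. The slope of $\psi$ on $]k,k+1[$ is $3-e_k$.

- Let the zeros be at $(0,1)$ and $(0,2)$. The polynomial $-x^{(2)}$ is such a vector, so $(e_0,\dots,e_5)=(1,2,3,4,4,4)$. Hence $\lambda=3$ and $\iota=1$.
- Let the zeros be at $(0,1)$ and $(0,-1)$. Now $K\cap\mathcal P_1=\{0\}$, while $-(x^{(2)})^2$ is such a vector. So $(e_0,\dots,e_5)=(1,3,3,4,4,4)$. Hence $\lambda=2$ and $\iota=1$.

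With $\pi_a(\alpha)\propto(1+\alpha)^{-4}$, the posterior is improper in the first case and proper in the second. Thus no condition that ignores the zero counts can be both necessary and sufficient, even when $D_+$ has full rank.

## 5 Discussion

### 5.1 Inference

Theorem 2 gives the marginal posterior of $(\sigma,\alpha,\rho)$ up to a bounded factor. Up to that factor, Poisson counts affect it only through their pattern of zeros. The constants depend on the data and on $n$, so the result describes tails and is not a numerical approximation. Likelihoods with polynomial tails are outside (C1) and are not treated here.

### 5.2 The class of correlation functions

Formula (4) does not extend to all isotropic correlation functions in the plane. Take the Bessel function $\rho=J_0$, whose flat limit is known to be exceptional (Fornberg *et al.*, 2006). Let $p=0$, and suppose there are positive counts at the five sites $0,\pm u_1,\pm u_2$, where $u_1,u_2$ are the unit vectors.

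The spectral measure is uniform on the circle of radius $1/\alpha$, so $\Delta_k\asymp\alpha^{-2k}$ as $\alpha\to\infty$. For $\sigma=1$ consider
$$S(0),\quad S(u_1)-S(0),\quad S(u_2)-S(0),\quad S(u_1)-2S(0)+S(-u_1),$$
$$\sum_{l=1}^2\big(S(u_l)+S(-u_l)\big)-(4-\alpha^{-2})S(0).$$
These are obtained from $S$ by a triangular transformation with unit diagonal. Their variances are $O(1)$, $O(\alpha^{-2})$, $O(\alpha^{-2})$, $O(\alpha^{-4})$ and $O(\alpha^{-8})$. Hadamard's inequality gives $|\kappa(\alpha)|=O(\alpha^{-16})$.

Theorem 1 gives $L\asymp|I+\sigma^2\kappa(\alpha)|^{-1/2}$. If (4) held, letting $\sigma\to\infty$ would give $|\kappa(\alpha)|\asymp\Delta_1^2\Delta_2^2\asymp\alpha^{-12}$, a contradiction.

Theorem 1 still applies to this model. It also covers non-stationary fields and anisotropy with unknown axes, for which we have no product formula.

## Appendix: proofs

Condition (C1) is assumed throughout. We write $\mathbb B$ for the closed unit ball in $\mathbb R^n$, and $\varphi$ for a standard normal density.

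### A.1 Proof of Theorem 1

Define the convex, positively homogeneous function
$$H(\beta,\varepsilon)=\max\big\{\|\varepsilon\|,\ \operatorname{dist}(D\beta+\Sigma^{1/2}\varepsilon,K)\big\},\qquad(\beta,\varepsilon)\in\mathbb R^p\times\mathbb R^n .$$
The set $\mathcal G=\{H\le1\}$ is closed and convex, and it contains a neighbourhood of the origin.

**Lemma 1.** *For fixed $r\ge0$, uniformly in $\Sigma$ and $c$, and with the convention $0^0=1$,*
$$\int|c^{\mathrm T}\beta|^r\,\mathrm E\prod_ih_i(S_i+d_i^{\mathrm T}\beta)\,d\beta\asymp\int_{\mathcal G}|c^{\mathrm T}\beta|^r\,d\beta\,d\varepsilon .$$
*In particular, $L(\Sigma)\asymp\operatorname{vol}\mathcal G$.*

*Proof.* The left side is the integral of $|c^{\mathrm T}\beta|^rF(\beta,\varepsilon)$, where
$$F=\varphi(\varepsilon)\prod_ih_i\big((D\beta+\Sigma^{1/2}\varepsilon)_i\big).$$
By (C1), $F\gtrsim1$ on $\mathcal G$, which gives the lower bound.

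Since $\prod_i(1+\operatorname{dist}(\eta_i,K_i))\ge1+\operatorname{dist}(\eta,K)$, we also have $F\lesssim(1+H)^{-M}$ for each $M$. Hence
$$F\lesssim\sum_{j\ge0}2^{-jM}\mathbf 1\{H\le2^j\}.$$
By homogeneity, $\{H\le2^j\}=2^j\mathcal G$. The integral of $|c^{\mathrm T}\beta|^r$ over this set is $2^{j(n+p+r)}$ times its integral over $\mathcal G$. Taking $M>n+p+r$ gives the upper bound. $\square$

**Lemma 2.** *Let $Q$ be a positive semi-definite $s\times s$ matrix with $z^{\mathrm T}Qz>0$ for all non-zero $z\ge0$. The equations $z_i(Qz)_i=1$ have a unique positive solution $z^*$. With $Z=\operatorname{diag}(z^*)$ and constants depending only on $s$,*
$$\int_{z\ge0}\exp(-z^{\mathrm T}Qz/2)\,dz\asymp|Q+Z^{-2}|^{-1/2}.$$

*Proof.* The function $z^{\mathrm T}Qz/2-\sum\log z_i$ is strictly convex on $]0,\infty[^s$. It tends to infinity at the boundary and as $\|z\|\to\infty$. Its unique stationary point is $z^*$.

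Put $T=ZQZ$, so that $T\mathbf 1=\mathbf 1$. The integral equals $|Z|\int_{u\ge0}\exp(-u^{\mathrm T}Tu/2)\,du$. For $u\ge0$, the Cauchy–Schwarz inequality gives
$$\|u\|^2\le(\mathbf 1^{\mathrm T}u)^2=(\mathbf 1^{\mathrm T}Tu)^2\le s\,u^{\mathrm T}Tu .$$
Thus $u^{\mathrm T}Tu\ge u^{\mathrm T}(I+T)u/(s+1)$, and the integral over $u$ is $\lesssim|I+T|^{-1/2}$.

Conversely, the ellipsoid $\{\mathbf 1+v:v^{\mathrm T}(I+T)v\le1\}$ lies in the orthant. Its volume is a constant times $|I+T|^{-1/2}$, and on it $u^{\mathrm T}Tu\le(\sqrt s+1)^2$. This gives the matching lower bound. Finally, $|Z|\,|I+T|^{-1/2}=|Q+Z^{-2}|^{-1/2}$. $\square$

*Proof of Theorem 1.* If (C2) fails, then $\mathcal G$ contains a ray. A convex set with interior points that contains a ray has infinite volume, so $L=\infty$ by Lemma 1.

Assume (C2). By Lemma 1, the order of $L$ depends on the $h_i$ only through the $K_i$. We may therefore replace $h_i$ by $\varphi$ for $i\le m$, and by $\eta\mapsto\int_{K_i}\varphi(x-\eta)\,dx$ for $i>m$. These functions satisfy (C1) with the same $K_i$.

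Let $\varphi_C$ denote the $N(0,C)$ density. After the replacement, the integrated likelihood is
$$\int_{z\ge0}\int_{\mathbb R^p}\varphi_{I+\Sigma}(Bz-D\beta)\,d\beta\,dz=|D^{\mathrm T}D|^{-1/2}\int_{z\ge0}\varphi_\Omega(U^{\mathrm T}Bz)\,dz .$$
The equality holds because integration along $\mathcal D$ yields the marginal density of the component in $\mathcal D^\perp$. Consequently
$$L(\Sigma)\asymp|\Omega|^{-1/2}\int_{z\ge0}\exp(-z^{\mathrm T}Qz/2)\,dz, \tag{8}$$
where the integral is 1 if $m=n$.

If $z\ge0$ and $z^{\mathrm T}Qz=0$, then $Bz\in K\cap\mathcal D=\{0\}$. So Lemma 2 applies, and (2) follows. $\square$

### A.2 Covariance matrices with nested scales

We use Hoffman's (1952) error bound in the following form. If $\mathcal K$ is a polyhedral cone and $T$ is a linear map, there is a constant $C$ such that
$$\operatorname{dist}(x,T^{-1}\mathcal K)\le C\operatorname{dist}(Tx,\mathcal K)\quad\text{for all }x. \tag{9}$$
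Taking $Tx=(x,x)$ and $\mathcal K=K\times V$ for a fixed subspace $V$, we obtain
$$\operatorname{dist}(x,K\cap V)\lesssim\operatorname{dist}(x,V),\qquad x\in K. \tag{10}$$

Fix positive semi-definite matrices $A_1,\dots,A_J$ whose sum is positive definite. Let $W_j$ be the range of $A_1+\dots+A_j$, let $W_0=\{0\}$, and put $V_j=\mathcal D+W_j$.

**Lemma 3.** *Assume (C2). Consider a family of matrices $\Sigma$ for which $I+\Sigma\asymp\sum_jt_j^2A_j$, where $t_1\ge\dots\ge t_J\ge1$ depend on $\Sigma$. Uniformly over the family,*
$$L(\Sigma)\asymp\prod_{j=1}^Jt_j^{\,e(V_{j-1})-e(V_j)} .$$
*For fixed $r>0$ and $c\ne0$ we also have $\mathrm E(|c^{\mathrm T}\beta|^r\mid y,\Sigma)\asymp t_{j(c)}^r$. Here $j(c)$ is the least $j$ for which $c^{\mathrm T}\beta$ does not vanish identically on the cone $\mathcal C_j=\{\beta:D\beta\in K+W_j\}$.*

*Proof.* Since the $t_j$ are non-increasing, any numbers $a_i\ge0$ satisfy
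$$\sum_jt_j^2\sum_{i\le j}a_i\asymp\sum_jt_j^2a_j,\qquad\sum_jt_j^{-2}\sum_{i\ge j}a_i\asymp\sum_jt_j^{-2}a_j. \tag{11}$$
Also, two fixed positive semi-definite forms with the same kernel are comparable. Writing $\operatorname{pr}$ for orthogonal projection, we get
$$u^{\mathrm T}(I+\Sigma)u\asymp\sum_jt_j^2\|\operatorname{pr}_{W_j}u\|^2. \tag{12}$$

*The determinant.* On $\mathcal D^\perp$, the forms $\|\operatorname{pr}_{W_j}u\|^2$ and $\|\operatorname{pr}_{V_j}u\|^2$ have the same kernel. Let $\Pi_j$ be the projection onto $V_j\cap V_{j-1}^\perp$. By (11) and (12), $U\Omega U^{\mathrm T}\asymp\sum_jt_j^2\Pi_j$. Hence
$$|\Omega|^{1/2}\asymp\prod_jt_j^{\dim V_j-\dim V_{j-1}}. \tag{13}$$
Inverting on $\mathcal D^\perp$ and using (11) again gives
$$x^{\mathrm T}U\Omega^{-1}U^{\mathrm T}x\asymp\sum_jt_j^{-2}\|\Pi_jx\|^2\asymp\sum_jt_j^{-2}\operatorname{dist}(x,V_{j-1})^2 .$$

*The integral over the cone.* Put $F_j=\operatorname{span}(K\cap V_j)$ and $f_j=\dim F_j$. Then $F_0=\{0\}$ by (C2), and $F_J=\operatorname{span}K$. Since $K\cap V_j\subseteq F_j\subseteq V_j$, inequality (10) gives $\operatorname{dist}(x,V_j)\asymp\operatorname{dist}(x,F_j)$ for $x\in K$.

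Multiplying a quadratic form by a constant changes its Gaussian integral over a cone by a constant factor. The integral in (8) is therefore comparable to
$$\int_K\exp(-\Psi(x))\,dx,\qquad\Psi(x)=\sum_jt_j^{-2}\operatorname{dist}(x,F_{j-1})^2,$$
where $dx$ is Lebesgue measure on $F_J$.

By (11), the form $\Psi$ on $F_J$ is comparable to the form that equals $t_j^{-2}\|x\|^2$ on each of the orthogonal pieces $F_j\cap F_{j-1}^\perp$. Enlarging the domain from $K$ to $F_J$ bounds the integral by a constant times $\prod_jt_j^{f_j-f_{j-1}}$.

For the lower bound, fix a basis $u_1,\dots,u_{f_J}$ of $F_J$, consisting of elements of $K$, whose first $f_j$ members span $F_j$ for each $j$. Consider the points $\sum_i\lambda_iu_i$ with $0\le\lambda_i\le t_j$ for $f_{j-1}<i\le f_j$. They form a subset of $K$ whose volume is a constant times $\prod_jt_j^{f_j-f_{j-1}}$. On this set $\operatorname{dist}(x,F_{j-1})\lesssim t_j$ for every $j$, so $\Psi\lesssim1$.

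The integral thus has order $\prod_jt_j^{f_j-f_{j-1}}$. Combining this with (8), (13) and $e(V_j)=\dim V_j-f_j$ proves the first assertion.

*Moments.* The set $\mathcal G$ has finite volume, so it is compact. Let $M_c$ be the maximum of $|c^{\mathrm T}\beta|$ on $\mathcal G$, attained at $g^*$. The set $\frac34g^*+\frac14\mathcal G$ lies in $\mathcal G$ and has the fraction $4^{-n-p}$ of its volume. On this set $|c^{\mathrm T}\beta|\ge M_c/2$. Lemma 1 now gives $\mathrm E(|c^{\mathrm T}\beta|^r\mid y,\Sigma)\asymp M_c^r$.

The projection of $\mathcal G$ onto the $\beta$ coordinates is $\{\beta:D\beta\in K+\mathbb B+\Sigma^{1/2}\mathbb B\}$. By (12), the support function of $\mathbb B+\Sigma^{1/2}\mathbb B$ is comparable to that of $\mathcal Z=\sum_jt_j(\mathbb B\cap W_j)$. Each of these two sets therefore lies in a fixed multiple of the other. As $K$ is a cone,
$$M_c\asymp\sup\{|c^{\mathrm T}\beta|:D\beta\in K+\mathcal Z\}.$$

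Let $j=j(c)$. We have $1\le j\le J$, because $\mathcal C_0=\{0\}$ and $\mathcal C_J=\mathbb R^p$. Fix $\beta_*$ with $c^{\mathrm T}\beta_*\ne0$ and $D\beta_*\in K+(\mathbb B\cap W_j)$. The point $t_j\beta_*$ shows that $M_c\gtrsim t_j$.

Conversely, if $D\beta\in K+\mathcal Z$, then $\operatorname{dist}(D\beta,K+W_{j-1})\le Jt_j$. By (9), $\operatorname{dist}(\beta,\mathcal C_{j-1})\lesssim t_j$. Since $c$ is orthogonal to $\mathcal C_{j-1}$, it follows that $|c^{\mathrm T}\beta|\lesssim t_j$. $\square$

### A.3 A uniform comparison for correlation matrices

Let $\xi$ consist of the first $q$ coordinates of a uniformly distributed point on the unit sphere in $\mathbb R^{q+1}$. Its density is proportional to $(1-\|\xi\|^2)^{-1/2}$ on the unit ball. In particular $|\xi_l|\le1$, and the density is bounded below on the cube $[-q^{-1/2},q^{-1/2}]^q$.

For $a\in[0,\infty[^q$ put
$$C_a(x)=\mathrm E\exp\Big(\mathrm i\sum_la_l\xi_lx^{(l)}\Big),\qquad\mu_\gamma(a)=\prod_l\min(1,a_l)^{2\gamma_l}.$$
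We add a symbol $a=\infty$, with $C_\infty=\mathbf 1_{\{0\}}$ and $\mu_\gamma(\infty)=1$. Let $\Sigma_a$ and $\Lambda_\gamma(a)$ denote the covariance matrix and the difference variances belonging to $C_a$.

**Lemma 4.** *Uniformly in $a$,*
$$\Sigma_a\asymp\sum_{\gamma\in\Gamma}\mu_\gamma(a)v_\gamma v_\gamma^{\mathrm T}.$$
*For each fixed multi-index $\gamma$ we have $\Lambda_\gamma(a)\asymp\mu_\gamma(a)$, uniformly in $a$.*

*Proof.* By tensor product interpolation, the $v_\gamma$ span $\mathbb R^n$. Thus $I\asymp\sum v_\gamma v_\gamma^{\mathrm T}$. Also $\Lambda_\gamma(\infty)$ is a positive constant. This settles the case $a=\infty$.

*One coordinate.* Let $z_1,\dots,z_N$ be the distinct values of one coordinate. Define functions $\ell_k$ by
$$\exp(\mathrm i\omega z_j)=\sum_{k=0}^{N-1}\ell_k(\omega)z_j^k,\qquad j=1,\dots,N .$$
The $\ell_k$ arise from the exponentials by an invertible linear map. They are therefore bounded, and linearly independent on every interval. Taylor's formula gives $\ell_k(\omega)=(\mathrm i\omega)^k/k!+O(|\omega|^N)$ as $\omega\to0$. Hence $|\ell_k(\omega)|\lesssim\min(1,|\omega|)^k$.

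For $t\ge0$ let $G(t)$ be the Gram matrix of the functions $\omega\mapsto\ell_k(t\omega)$ in $L^2[-1,1]$. We claim that
$$G(t)\gtrsim\operatorname{diag}\big(\min(1,t)^{2k}\big)_{k=0}^{N-1}.$$

For $0<t\le1$, the functions $t^{-k}\ell_k(t\omega)$ are linearly independent. As $t\to0$ they converge uniformly to the linearly independent functions $(\mathrm i\omega)^k/k!$. By compactness, the least eigenvalue of their Gram matrix is bounded below. This proves the claim for $0<t\le1$, and continuity gives it for $t=0$.

For $t\ge1$, the Gram matrix of the functions $\exp(\mathrm it\omega z_j)$ is positive definite and continuous in $t$. It tends to $2I$ as $t\to\infty$. Hence $G(t)\gtrsim I$, which proves the claim.

*All coordinates.* Write $\ell_{l,k}$ and $G_l$ for these objects in coordinate $l$. Multiplying the interpolation identities gives, for $u\in\mathbb R^n$,
$$u^{\mathrm T}\Sigma_au=\mathrm E\Big|\sum_{\gamma\in\Gamma}(u^{\mathrm T}v_\gamma)\prod_l\ell_{l,\gamma_l}(a_l\xi_l)\Big|^2 .$$
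The bound on $|\ell_{l,k}|$ and the Cauchy–Schwarz inequality show that this is $\lesssim\sum_\gamma\mu_\gamma(a)(u^{\mathrm T}v_\gamma)^2$.

For the lower bound, restrict the expectation to the cube. What remains is at least a constant times the quadratic form of $\bigotimes_lG_l(q^{-1/2}a_l)$, evaluated at the vector $(u^{\mathrm T}v_\gamma)_{\gamma\in\Gamma}$. Kronecker products preserve the order of positive semi-definite matrices. The claim therefore gives the required bound.

*Differences.* We have
$$\Lambda_\gamma(a)=\mathrm E\prod_l\big(2-2\cos(a_l\xi_l)\big)^{\gamma_l}.$$
The upper bound follows from $2-2\cos(a_l\xi_l)\le4\min(1,a_l)^2$. For the lower bound, restrict to the cube again, so that the integral factorizes. The average of $2-2\cos(a_l\xi_l)$ over $|\xi_l|\le q^{-1/2}$ is $2-2\sin(t)/t$ with $t=q^{-1/2}a_l$. This is $\gtrsim\min(1,a_l)^2$. Applying Jensen's inequality to each factor completes the proof. $\square$

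### A.4 Proofs of Theorems 2 and 3

By Schoenberg (1938), a continuous isotropic correlation function on $\mathbb R^{q+1}$ is the characteristic function of $R\Theta$. Here $\Theta$ is uniform on the unit sphere, and $R\ge0$ is independent of $\Theta$. To include the nugget, let $R=\infty$ with probability $\tau$. For $\rho\in\mathcal R$ and $x\in\mathbb R^q$ we then have
$$\rho\big(\|(x^{(1)}/\alpha_1,\dots,x^{(q)}/\alpha_q)\|\big)=\mathrm E\,C_a(x),\qquad a=(R/\alpha_1,\dots,R/\alpha_q),$$
with $a=\infty$ when $R=\infty$. The inequalities in Lemma 4 can be averaged over $R$ without changing their constants.

*Proof of Theorem 2.* Put $w_k(\alpha)=\mathrm E\min(1,R/\alpha)^{2k}$, so that $1=w_0\ge w_1\ge\cdots$. Averaging Lemma 4 gives, uniformly in $\alpha$ and $\rho$,
$$\Sigma\asymp\sigma^2\sum_kw_kA_k,\qquad A_k=\sum_{\gamma\in\Gamma,\ |\gamma|=k}v_\gamma v_\gamma^{\mathrm T},\qquad\Delta_k\asymp w_k. \tag{14}$$
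Here $|\gamma|=\sum_l\gamma_l$. The last relation is the second part of Lemma 4 with $\gamma=(k,0,\dots,0)$.

On the sites, every power of the $l$th coordinate agrees with a polynomial in that coordinate of degree less than $N_l$. Hence $A_0+\dots+A_k$ has range $\mathcal P_k$.

Since $I\asymp\sum_kA_k$, we have $I+\Sigma\asymp\sum_kt_k^2A_k$, where $t_k^2=1+\sigma^2w_k$ is non-increasing in $k$. Apply Lemma 3, with indices starting at 0. Factors with $k\ge n$ have exponent zero, and $t_k^2\asymp1+\sigma^2\Delta_k$. This gives (4) and (5). The statements about priors follow from Tonelli's theorem. $\square$

*Proof of Theorem 3.* Averaging Lemma 4 and summing over the terms of the covariance function gives
$$I+\Sigma\asymp\sum_{\gamma\in\Gamma}(1+\Lambda_\gamma)v_\gamma v_\gamma^{\mathrm T}.$$
Arrange the numbers $(1+\Lambda_\gamma)^{1/2}$ as $t_1\ge\dots\ge t_J$, and put $t_{J+1}=1$. There are finitely many orderings, and Lemma 3 applies to each of them. Summation by parts gives
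$$\log L=-\sum_{j=1}^J\big(e(V_j)-p\big)\log(t_j/t_{j+1})+O(1). \tag{15}$$
Now $V(t)=V_j$ for $t_{j+1}\le t<t_j$, and $V(t)=\mathcal D$ for $t\ge t_1$. So the sum in (15) equals the stated integral. $\square$

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Condition (C2) is necessary by Theorem 1, so assume it.

For $\sigma\le\sigma_0$, formula (4) gives $L\asymp1$ uniformly in $\alpha$. Choosing $\sigma_0$ with $\pi_c(]0,\sigma_0])>0$ shows that $\pi_a$ must be finite.

Since $\rho\not\equiv1$, the variable $R$ is not almost surely zero. For $\alpha\le\alpha_0$ we therefore have $1\ge w_k(\alpha)\ge w_k(\alpha_0)>0$, and so $L\asymp(1+\sigma)^{p-m}$. This proves that the condition on $\pi_c$ is necessary. It also proves sufficiency when $\pi_a$ has bounded support.

Finally, let $t_k^2=1+\sigma^2w_k$ for $k<n$, and $t_n=1$. Summation by parts in (4) gives
$$L\asymp\prod_{k=0}^{n-1}(t_k/t_{k+1})^{p-e_k}.$$
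Each ratio is at least 1. If $e_k\ge m$ for all $k\ge0$, the product is at most $t_0^{p-m}\asymp(1+\sigma)^{p-m}$. $\square$

*Proof of Corollary 2.* By Corollary 1, (C2) and $b<m-p$ are necessary, so assume them. For $\alpha\le2$ we have $\int L\,d\pi_c\asymp1$. For every $\alpha$, the region $\sigma\le1$ contributes $O(1)$.

For $\alpha>2$ substitute $\sigma=\alpha^s$. By (6),
$$(1+\sigma^2\Delta_k)^{1/2}\asymp\alpha^{(s-\min(k,\nu))_+}.$$
Hence
$$\int_1^\infty L\,d\pi_c\asymp\log\alpha\int_0^\infty\alpha^{\psi(s)}\,ds .$$
The function $\psi$ has finitely many linear pieces, and the last has slope $b-(m-p)<0$. A piece with non-zero slope contributes the order $\alpha^{\lambda'}$, where $\lambda'$ is the maximum of $\psi$ on that piece. A constant piece at height $\lambda'$ contributes the order $\alpha^{\lambda'}\log\alpha$.

As $\lambda\ge\psi(0)=0$, we conclude that $\int L\,d\pi_c\asymp\bar\alpha^\lambda(1+\log\bar\alpha)^\iota$ for all $\alpha$. $\square$

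### A.6 Verification of the examples

(I) *Gaussian, Cauchy and Matérn models.* We use $\Delta_k\asymp w_k$. The Gaussian correlation function has a radial variable $R$ with all moments finite. The same holds for the Cauchy model, which is a gamma mixture of Gaussian ones. Thus $w_k\asymp\bar\alpha^{-2k}$ in both cases.

In the Matérn model, the density of $R$ has order $r^{-2\nu-1}$ at infinity. Direct integration gives the orders $\bar\alpha^{-2k}$ for $k<\nu$, $\bar\alpha^{-2\nu}(1+\log\bar\alpha)$ for $k=\nu$, and $\bar\alpha^{-2\nu}$ for $k>\nu$.

(II) *The spherical model.* For $k\ge1$ put
$$\chi_k(a)=2\sum_{j=1}^k(-1)^j\binom{2k}{k+j}j^a .$$
For $0<\delta<2$, the integral $\int_0^\infty(1-\cos j\omega)\omega^{-1-\delta}d\omega$ is proportional to $|j|^\delta$. Also,
$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\cos j\omega=(2-2\cos\omega)^k .$$
Together these give
$$-\chi_k(\delta)=\frac{\int_0^\infty(2-2\cos\omega)^k\omega^{-1-\delta}\,d\omega}{\int_0^\infty(1-\cos\omega)\,\omega^{-1-\delta}\,d\omega}>0. \tag{16}$$
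The spherical model is valid in $\mathbb R^3$ and equals $1-\frac32u+\frac12u^3$ for $u\le1$. Hence $\Delta_k=-\frac32\chi_k(1)\alpha^{-1}+O(\alpha^{-3})$ as $\alpha\to\infty$. For bounded $\alpha$ we have $\Delta_k\asymp w_k\asymp1$. This is (6) with $\nu=1/2$.

(III) *The power exponential model.* We prove (7), which also yields the first row of the table. Put $\zeta=\bar\alpha^{-\delta}$. Then $\Delta_1=2-2\exp(-\alpha^{-\delta})\asymp\zeta$, uniformly in $\delta$.

Jensen's inequality gives $w_1^k\le w_k\le w_1$, so $\zeta^k\lesssim\Delta_k\lesssim\zeta$. This proves (7) for $k=1$. It also proves (7) for every $k$ when $\zeta$ exceeds a fixed $\zeta_0>0$.

Now let $k\ge2$ and $\zeta\le\zeta_0<1$, so that $\zeta=\alpha^{-\delta}$. Expanding the exponential gives
$$\Delta_k=\sum_{l\ge1}\frac{(-\zeta)^l}{l!}\chi_k(l\delta).$$
A difference of order $2k$ annihilates polynomials of lower degree. Thus $\chi_k(2l)=0$ for $1\le l<k$, and $\chi_k(l\delta)=O(2-\delta)$ for these $l$. The terms with $l\ge k$ sum to $O(\zeta^k)$.

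Split the integrals in (16) at $\omega=1$. Uniformly in $0<\delta<2$, the numerator has order $1/\delta$ and the denominator has order $1/(\delta(2-\delta))$. Hence $-\chi_k(\delta)\asymp2-\delta$, and this is also true at $\delta=2$. Therefore
$$\Delta_k=-\chi_k(\delta)\zeta+O\big((2-\delta)\zeta^2\big)+O(\zeta^k).$$
This gives the upper bound in (7). For $\zeta_0$ small enough it also gives $(2-\delta)\zeta\lesssim\Delta_k+\zeta^k$. Since $\zeta^k\lesssim\Delta_k$, the lower bound follows. $\square$

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* **71**, 1–10.

Barthelmé, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* **42**, 17–57.

Berger, J. O., De Oliveira, V. and Sansó, B. (2001). Objective Bayesian analysis of spatially correlated data. *J. Am. Statist. Assoc.* **96**, 1361–1374.

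Chen, M.-H. and Shao, Q.-M. (2001). Propriety of posterior distribution for dichotomous quantal response models. *Proc. Amer. Math. Soc.* **129**, 293–302.

Chen, M.-H., Shao, Q.-M. and Xu, D. (2002). Necessary and sufficient conditions on the propriety of posterior distributions for generalized linear mixed models. *Sankhyā* A **64**, 57–85.

Christensen, O. F. and Waagepetersen, R. (2002). Bayesian prediction of spatial count data using generalized linear mixed models. *Biometrics* **58**, 280–286.

Christensen, O. F., Møller, J. and Waagepetersen, R. (2000). Analysis of spatial data using generalized linear mixed models and Langevin-type Markov chain Monte Carlo. Research report, Department of Mathematical Sciences, Aalborg University.

Diggle, P. J., Tawn, J. A. and Moyeed, R. A. (1998). Model-based geostatistics (with discussion). *Appl. Statist.* **47**, 299–350.

Fornberg, B., Larsson, E. and Wright, G. (2006). A new class of oscillatory radial basis functions. *Comput. Math. Appl.* **51**, 1209–1222.

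Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

Marshall, A. W. and Olkin, I. (1968). Scaling of matrices to achieve specified row and column sums. *Numer. Math.* **12**, 83–90.

Michalak, S. E. and Morris, C. N. (2016). Posterior propriety for hierarchical models with log-likelihoods that have norm bounds. *Bayesian Anal.* **11**, 545–571.

Muré, J. (2021). Propriety of the reference posterior distribution in Gaussian process modeling. *Ann. Statist.* **49**, 2356–2377.

Natarajan, R. and Kass, R. E. (2000). Reference Bayesian methods for generalized linear mixed models. *J. Am. Statist. Assoc.* **95**, 227–237.

Natarajan, R. and McCulloch, C. E. (1995). A note on the existence of the posterior distribution for a class of mixed models for binomial responses. *Biometrika* **82**, 639–643.

Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

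Schaback, R. (2005). Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.* **21**, 293–317.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. Math.* **39**, 811–841.

Sonnevend, G. (1986). An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In: *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences **84**, Springer, 866–875.

Sun, D., Tsutakawa, R. K. and He, Z. (2001). Propriety of posteriors with improper priors in hierarchical linear mixed models. *Statistica Sinica* **11**, 77–95.

Wathen, A. J. and Zhu, S. (2015). On spectral distribution of kernel matrices related to radial basis functions. *Numer. Algorithms* **70**, 709–726.
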